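\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\HS}{\mathcal{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Separating the curve from its derivative\\ in functional linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the functional linear model with derivatives the regressors $X$ and $X'$ are
exactly collinear. We ask whether their coefficients can nevertheless be
estimated separately. We show that the usual regularity condition identifies
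both coefficients for a generic covariance operator, and for no stationary one.
One estimate, free of tuning parameters, attains the minimax risk of every
bounded design up to a constant factor and a term $\log n/n$. When the
eigenvalues decay like $k^{-a}$, the best rate that any design allows is
$n^{-a/(2a+9)}$. Sharp identifiability thresholds are obtained for random spline
series, together with the exact rates, and for integrated Brownian motion.
\end{abstract}

\section{Introduction}

A curve, unlike a vector, can be differentiated. In several fields where
functional data are collected, spectrometry being the standard example, the
derivative is believed to act on the response in its own way; see Ramsay,
Silverman (1997) and Ferraty, Vieu (2006). Mas and Pumo (2006) turned this belief
into the regression model
\begin{equation}
y_i=\ip{\phi}{X_i}_W+\ip{\psi}{X_i'}_L+\varepsilon_i,\qquad i=1,\dots,n,
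\label{model}
\end{equation}
where $L=L^2[0,1]$ and $W$ is the Sobolev space of functions with one derivative
in $L$. Their main concern was prediction. Our question is whether the data can
tell the effect $\phi$ of the curve from the effect $\psi$ of its derivative, and
how accurately.

At first sight they cannot. Differentiation $D$ is bounded from $W$ to $L$, so
the law of the sample depends on $(\phi,\psi)$ only through $\phi+D^*\psi$. But
Mas and Pumo also assume, in order to control a bias term, that each coefficient
lies in the range of the square root of the covariance operator of its own
regressor. The idea of this article is that such a condition may do more than
provide a rate. The ranges are dense without being closed, and the two sets of
admissible effects may meet only at zero.

We characterize the covariances for which this happens. Whatever the eigenvalues,
it happens for a generic basis of eigenvectors. It never happens for a stationary
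curve. We then determine the minimax risk for the couple $(\phi,\psi)$, for every
bounded design, and we attain it without knowing the design. With eigenvalues of
order $k^{-a}$ a single slope is estimated at the rate $n^{-a/(2a+1)}$ (Hall,
Horowitz (2007), Blanchard, M\"ucke (2018)). For the couple the best possible rate
turns out to be $n^{-a/(2a+9)}$.

Earlier work on separating functional effects excludes exact collinearity. For
one regressor and an unrestricted slope, identifiability amounts to injectivity
of the covariance operator (see Scheipl, Greven (2016)). Kneip, Po\ss, Sarda
(2016) and Kneip, Liebl, Otto (2026) separate an integral effect from point
evaluations, under conditions that prevent an evaluation from being written as an
integral. Hooker and Shang (2022) choose between a model in $X$ and a model in
$X'$ by testing the boundary terms of an integration by parts. In multiple kernel
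learning, Bach (2008) and Suzuki, Sugiyama (2013) use componentwise range
conditions like ours, together with an incoherence assumption that keeps the
canonical correlations between components away from one. In (\ref{model}) the
second effect is infinite dimensional, it can always be rewritten in the form of
the first, and infinitely many canonical correlations equal one. Separation must
come from the shape of the coefficients, somewhat as in the geometric separation
of Donoho and Kutyniok (2013). We know of no earlier valid identification result,
or minimax rate, for the two coefficients of (\ref{model}).

Sections 2 and 3 set up the notation and the assumptions. Identifiability is
studied in Section 4 and the estimate is built in Section 5. The main results come
next, followed by two classical processes for which sharp thresholds can be
computed. All proofs are gathered in Section 8.

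\section{About Sobolev spaces and operator ranges}

The scalar product of $W$ is $\ip{u}{v}_W=\ip{u}{v}_L+\ip{u'}{v'}_L$. We write
$\|\cdot\|_\infty$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt
norms, and $(u\otimes v)h=\ip{u}{h}v$. The index of a norm is dropped when the
space is clear.

\textbf{The operator $J$}: Define $J$ on $W$ by $\ip{Jh}{u}_W=\ip{h}{u}_L$. Then
\[
D^*D=I-J,
\]
and $v=Jh$ is the $C^2$ solution of $v-v''=h$, $v'(0)=v'(1)=0$. The functions
$\cos((k-1)\pi t)$, once normalized, form an orthonormal basis $(c_k)_{k\ge1}$ of
$W$, and
\[
Jc_k=\tau_kc_k,\qquad \tau_k=\frac{1}{1+\pi^2(k-1)^2}.
\]

\textbf{Operator ranges}: Let $A$ be a bounded operator between Hilbert spaces.
By polar decomposition $A$ and $(AA^*)^{1/2}$ have the same range, and
\begin{equation}
\|(AA^*)^{-1/2}x\|=\min\{\|u\|:Au=x\},\qquad
\|BA\|_\infty=\|B(AA^*)^{1/2}\|_\infty \label{polar}
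\end{equation}
for $x$ in this range and $B$ bounded. A theorem of von Neumann states that a
range which is not closed, in a separable space, meets one of its unitary images
only at zero (see Fillmore, Williams (1971)). We do not use this theorem, but it
is the phenomenon behind our results.

\textbf{Generic bases}: The orthonormal bases $e=(e_k)_{k\ge1}$ of $W$ form a
$G_\delta$ subset of the product space $W^{\mathbb N}$, hence a Baire space. A
property holds for a \emph{generic} basis if it holds on a countable intersection
of dense open sets.

\section{The model}

The pairs $(X_i,y_i)$ in (\ref{model}) are independent copies of a centered pair
$(X,y)$, with $\E(\varepsilon|X)=0$ and $\E(\varepsilon^2|X)\le\sigma^2$. Let
\[
\Gamma=\E(X\otimes_WX),\qquad \Gamma''=\E(X'\otimes_LX')=D\Gamma D^*.
\]
We keep the labels that Mas and Pumo gave to their assumptions:
\begin{align*}
\mathbf{A1}&:\ \|X\|_W\le M\quad a.s.\\
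\mathbf{A2}&:\ \mathrm{Ker}\,\Gamma=\{0\}.\\
\mathbf{A4}&:\ \|\Gamma^{-1/2}\phi\|_W^2+\|(\Gamma'')^{-1/2}\psi\|_L^2<+\infty.
\end{align*}
Since $D$ is onto, $\mathbf{A2}$ implies that $\Gamma''$ is injective too. Their
assumption $\mathbf{A3}$ is not needed and is discussed in the next section.

Let $H$ be the range of $\Gamma^{1/2}$, with $\|h\|_H=\|\Gamma^{-1/2}h\|_W$. This
is the reproducing kernel space of the covariance function of $X$. By
(\ref{polar}), $H$ consists of the functions $\E(\eta X)$, where $\eta$ is a square
integrable function of $X$, and $\|h\|_H^2$ is the least value of $\E\eta^2$. The
same holds for $X'$, and
\[
\|(\Gamma'')^{-1/2}\psi\|_L=\min\{\|h\|_H:h\in H,\ h'=\psi\}.
\]
So $\mathbf{A4}$ means that $\phi\in H$ and that $\psi=h'$ for some $h\in H$.

\section{Estimation procedure}

\subsection{The moment equation}

On $\WW=W\times L$ put $\theta=(\phi,\psi)$ and $Z=(X,X')$, so that
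$y=\ip{\theta}{Z}+\varepsilon$. Two operators on $\WW$ matter:
\[
\Sigma=\E(Z\otimes Z),\qquad C=\begin{pmatrix}\Gamma&0\\0&\Gamma''\end{pmatrix}.
\]
The first gives the moment equation $\E(yZ)=\Sigma\theta$. The second gives the
norm $|\theta|=\|C^{-1/2}\theta\|$, which is finite exactly under $\mathbf{A4}$.
We have
\begin{equation}
\|\Sigma^{1/2}\theta\|=\|\Gamma^{1/2}\rho\|,\qquad
\rho=\phi+D^*\psi=\phi+h-Jh\quad\text{if }\psi=h'. \label{rho}
\end{equation}
The kernel of $\Sigma$ is thus $\mathcal N=\{\theta:\phi+D^*\psi=0\}$, as Mas and
Pumo found. Their Proposition 1 states that $\theta$ is identifiable under
$\mathbf{A2}$ and the assumption $\mathbf{A3}:\theta\notin\mathcal N$. This cannot
be right, since adding an element of $\mathcal N$ to $\theta$ affects neither
$\mathbf{A3}$ nor the law of the data. It may however destroy $\mathbf{A4}$.

The difficulty of solving the moment equation under $\mathbf{A4}$ is measured by
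\begin{equation}
r_n(\Gamma)=\inf_{T}\Big\{\|(I-T\Sigma^{1/2})C^{1/2}\|_\infty^2
+\frac1n\|T\|_{\HS}^2\Big\}, \label{rn}
\end{equation}
where $T$ runs over the Hilbert--Schmidt operators on $\WW$. Both $\Sigma$ and $C$
are determined by $\Gamma$.

\subsection{Identifiability}

We call the model \emph{identifiable} if distinct couples satisfying
$\mathbf{A4}$ give distinct regression functions. This is a property of $\Gamma$.

\begin{proposition}\label{ident}
Under $\mathbf{A1}$ and $\mathbf{A2}$ the following are equivalent:

(i) the model is identifiable;

(ii) every $h\in H$ such that $Jh\in H$ is constant;

(iii) $r_n(\Gamma)\to0$.
\end{proposition}

Since $Jh$ is smoother than $h$, condition (ii) fails whenever membership of $H$
is merely a matter of smoothness. It fails for all stationary curves, but an
arbitrarily small modulation of the amplitude may restore it.

\begin{proposition}\label{station}
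Assume $\mathbf{A1}$.

(a) Suppose that $\mathbf{A2}$ holds and that
$\E X(t)X(u)=\int e^{i(t-u)\omega}\mu(d\omega)$ for a finite symmetric measure
$\mu$. Then $\{h\in H:Jh\in H\}$ has codimension at most two in $H$, and the model
is not identifiable.

(b) Suppose that $\E X(t)X(u)=m(t)m(u)e^{-(t-u)^2}$, where $m$ is positive,
continuous and piecewise affine, but not affine. Then $\mathbf{A2}$ holds and the
model is identifiable.
\end{proposition}

\section{Definition of the estimates}

Ridge regression and principal component regression in $\WW$ return a linear
combination of the $Z_i$. So does the estimate of Mas and Pumo when its two
penalties are equal. The second component of such an estimate is the derivative of
the first, whatever the true couple may be. We must use the ellipsoid
$\{|\theta|\le1\}$ itself. It is unknown, and we replace $C$ with
\[
C_n=\frac1n\sum_{i=1}^n
\begin{pmatrix}X_i\otimes_WX_i&0\\0&X_i'\otimes_LX_i'\end{pmatrix}.
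\]

\begin{definition}
Let $\widehat w=(\widehat w_1,\dots,\widehat w_n)$ minimize over $\WW^n$ the
criterion
\begin{equation}
F_n(w)=\Big\|\Big(I-\frac1n\sum_{i=1}^nZ_i\otimes w_i\Big)C_n^{1/2}\Big\|_\infty^2
+\frac1{n^2}\sum_{i=1}^n\|w_i\|^2. \label{crit}
\end{equation}
We estimate $\theta$ by
$\widehat\theta_n=(\widehat\phi_n,\widehat\psi_n)=n^{-1}\sum_{i=1}^ny_i\widehat w_i$.
\end{definition}

The criterion is strongly convex, so $\widehat w$ exists, is unique and depends
continuously on the curves. Projecting the $w_i$ onto the range of $C_n$ increases
neither term. This range has dimension at most $2n$, so (\ref{crit}) is a finite
dimensional convex program.

\section{Main results and comments}

Fix $R>0$ and the law of $X$. Let
\[
\mathcal M_n=\inf_{\widetilde\theta}\sup_{|\theta|\le R}
\E\|\widetilde\theta-\theta\|^2
\]
be the minimax risk when $\varepsilon$ is $N(0,\sigma^2)$ and independent of $X$.
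The estimates $\widetilde\theta$ are allowed to depend on $R$, on $\sigma$ and on
the law of $X$. The estimate $\widehat\theta_n$ uses none of these.

\begin{theorem}\label{main}
Under $\mathbf{A1}$ and $\mathbf{A2}$, for all $n\ge2$,
\begin{align}
\mathcal M_n&\ge\min(R^2/\pi^2,\sigma^2)\,r_n(\Gamma),\label{low}\\
\sup_{|\theta|\le R}\E\big(\|\widehat\phi_n-\phi\|_W^2+\|\widehat\psi_n-\psi\|_L^2\big)
&\le\kappa\Big(r_n(\Gamma)+\frac{\log n}{n}\Big),\label{up}
\end{align}
where $\kappa$ depends only on $M$, $R$ and $\sigma$. The bound (\ref{up}) does not
require Gaussian errors.
\end{theorem}

With Proposition \ref{ident} this gives at once:

\begin{corollary}
Under $\mathbf{A1}$, $\mathbf{A2}$ and $\mathbf{A4}$, both $\widehat\phi_n$ and
$\widehat\psi_n$ are consistent in mean square as soon as the model is
identifiable.
\end{corollary}

It remains to see how often $r_n(\Gamma)$ tends to zero, and how fast it can do
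so. Fix a positive, nonincreasing and summable sequence $(\lambda_k)$. For an
orthonormal basis $e$ of $W$ let $\Gamma_e=\sum_k\lambda_k\,e_k\otimes e_k$. This is
the covariance operator of the series $\sum_k\pm\sqrt{\lambda_k}\,e_k$ with
independent fair signs, which satisfies $\mathbf{A1}$ and $\mathbf{A2}$.

\begin{theorem}\label{generic}
(a) For a generic basis $e$, the model with covariance $\Gamma_e$ is identifiable.

(b) If $\lambda_k\asymp k^{-a}$ with $a>1$, then
\[
\inf_e r_n(\Gamma_e)\asymp n^{-a/(2a+9)},
\]
and for a generic basis
$0<\liminf_{n}\,n^{a/(2a+9)}r_n(\Gamma_e)<+\infty$.
\end{theorem}

In case (b) the term $\log n/n$ is negligible. Hence $\widehat\theta_n$ is minimax
up to a constant for every design with these eigenvalues, and $r_n$ may be
replaced with $\mathcal M_n$ in the statement.

\begin{remark}
The passage from $2a+1$ to $2a+9$ can be read from (\ref{rho}). Moving a function
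$h$ of frequency $K$ from one coefficient to the other changes $\rho$ by $Jh$, which
is $K^2$ times smaller than $h$. Part of this change can be absorbed by $\phi$. What
cannot lies in directions where the standard deviation of $X$ is again $K^2$ times
smaller. The information is thus divided by $K^8$.
\end{remark}

\begin{remark}
Criteria such as (\ref{rn}) are classical in minimax linear estimation over a known
ellipsoid; see Juditsky, Nemirovski (2018) and, for random designs, Pathak,
Wainwright, Xiao (2024). Inequality (\ref{low}) is a variant of their lower bounds,
and we include a short proof. The new point in Theorem \ref{main} is that the
ellipsoid, on which identification rests entirely, can be estimated at no cost
beyond the term $\log n/n$.
\end{remark}

\begin{remark}
Here $\mathbf{A4}$ is a genuine modelling assumption, since it defines which
decomposition of $\rho$ is the true one. Note also that a generic basis is shown to
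reach the best rate only along a subsequence. We do not know whether one fixed basis
reaches it for all $n$.
\end{remark}

\section{An application to two classical processes}

We start with a random series of linear splines. Let $\mathcal D_j$ be the set of
dyadic intervals of length $2^{-j}$. For $\Delta\in\mathcal D_j$ let $\chi_\Delta$ be
the Haar function, equal to $2^{j/2}$ on the left half of $\Delta$ and to $-2^{j/2}$
on the right half, and let $\Lambda_\Delta(t)=\int_0^t\chi_\Delta$. For $a>1$
consider the Faber--Schauder series
\begin{equation}
X(t)=\xi_0+\xi_1t+\sum_{j\ge0}2^{-ja/2}\sum_{\Delta\in\mathcal D_j}
\xi_\Delta\Lambda_\Delta(t), \label{schauder}
\end{equation}
where the $\xi$'s are centered, uncorrelated, uniformly bounded and of variance one.
The isomorphism $u\mapsto(u(0),u')$ from $W$ onto $\mathbb R\times L$ makes the
covariance diagonal. It follows that $\mathbf{A1}$ and $\mathbf{A2}$ hold and that
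$\lambda_k\asymp k^{-a}$.

\begin{theorem}\label{spline}
For the curve (\ref{schauder}) the model is identifiable if and only if $a\ge2$.
Moreover
\[
\mathcal M_n\asymp r_n(\Gamma)\asymp
\begin{cases}
(\log n)^{-1/2}&\text{if }a=2,\\[2pt]
n^{-a/\nu},\quad\nu=2a+9+\dfrac{16}{a-2},&\text{if }a>2,
\end{cases}
\]
and $\widehat\theta_n$ attains these rates.
\end{theorem}

The mechanism is the classical saturation of piecewise constant approximation
(DeVore, Lorentz (1993), Chapter 12). A primitive of $\phi$ has Haar components of
order $2^{-j}$ at every fine level $j$. When $a\ge2$ the components of $\phi'$ and
$\psi$ are smaller, so $\phi$ can be read from the fine scales of the curves.

When $\mathbf{A4}$ does not identify the couple, one may ask how much more
regularity would. We answer this for integrated Brownian motion, in the form of the
model that Mas and Pumo fit to their data:
\begin{equation}
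y=\int_0^1\phi X+\int_0^1\psi X'+\varepsilon. \label{modelL}
\end{equation}
One passes from (\ref{model}) to (\ref{modelL}) by renaming $\psi+\phi'$ as $\psi$.
This changes $\|\theta\|$ and $|\theta|$ by bounded factors, so the previous results
carry over to (\ref{modelL}). Let $(u_k)$ and $(v_k)$ be the principal components of
$X$ and of $X'$ in $L$, ordered by decreasing variance.

\begin{theorem}\label{ibm}
Let $X$ have the covariance of integrated Brownian motion, and let $0<q<1$. The
couple in (\ref{modelL}) is identifiable within the class
\[
|\ip{\phi}{u_k}_L|+|\ip{\psi}{v_k}_L|=O(q^k)
\]
if and only if $q\le e^{-\pi/2}$.
\end{theorem}

The constant comes from the poles of an elliptic function on a square lattice.

\section{Proofs}

The symbol $\lesssim$ hides a constant. In the proof of Theorem \ref{main} it
depends only on $M$, $R$ and $\sigma$. Later it may depend on the sequence
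$(\lambda_k)$ or on $a$, but not on $n$ or on the basis. For a real random variable,
$\|Y\|_2=(\E Y^2)^{1/2}$.

\subsection{Preliminary facts}

\textbf{Fact 1}: For centered i.i.d. Hilbert valued $V_i$, expanding the fourth
power gives
\[
\E\Big\|\sum_{i=1}^nV_i\Big\|^4\le n\E\|V_1\|^4+3n^2(\E\|V_1\|^2)^2.
\]
If $Y=\sup_v\sum_if_v(X_i)$ over a countable family with $0\le f_v\le b$, then
$\mathrm{Var}\,Y\le b\,\E Y$, so $\|Y\|_2\le\E Y+b$. This is the variance bound for
self-bounding functions (Boucheron, Lugosi, Massart (2013), Section 3.3).

\textbf{Fact 2}: Let $U_i$ be i.i.d. Hilbert valued with $\|U_i\|\le M$. Put
$S=\E(U_1\otimes U_1)$ and $S_n=n^{-1}\sum U_i\otimes U_i$. For $n\ge2$,
\begin{equation}
\E\|S_n\|_\infty\lesssim\|S\|_\infty+\frac{\log n}{n}. \label{rud}
\end{equation}
Indeed the lemma of Rudelson (1999), applied in the span of the $U_i$, bounds the
mean of $\|n^{-1}\sum\pm U_i\otimes U_i\|_\infty$ over random signs by an absolute
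constant times $M(\|S_n\|_\infty\log n/n)^{1/2}$. Symmetrization then gives
(\ref{rud}). We also use the Sudakov--Fernique inequality: of two centered Gaussian
processes, the one whose increments have smaller variances has the smaller expected
supremum (Ledoux, Talagrand (1991), Chapter 3).

\textbf{Fact 3}: Let $G$ be a real function on the product of a compact convex set
and a convex set. If $G$ is convex and lower semicontinuous in its first variable and
concave in the second, then $\min\sup G=\sup\min G$ (Fan (1953)).

\textbf{Fact 4}: Let $\xi\in\mathbb R^d$ have independent coordinates with density
$\cos^2(\pi x/2)$ on $[-1,1]$. In a regular model with constant Fisher information
matrix $\mathcal I$, any estimate of $t^\top\xi$ has Bayes quadratic risk at least
$t^\top(\pi^2I+\mathcal I)^{-1}t$. This is the van Trees inequality (Gill, Levit
(1995)).\medskip

\begin{proof}[Proof of Proposition \ref{ident}]
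By (\ref{rho}), (i) says that $\phi+h-Jh=0$ with $\phi,h\in H$ forces $(\phi,h')=0$.
For a given $h\in H$ such a $\phi$ exists if and only if $Jh\in H$, and the couple
$(Jh-h,h')$ vanishes if and only if $h$ is constant. So (i) and (ii) are equivalent.

If $\Sigma\theta=0$ and $|\theta|=1$, then $r_n\ge\|\theta\|^2$ for all $n$. So (iii)
implies (i). Conversely, under (i) the operator $\Sigma^{1/2}C^{1/2}$ is injective and
its adjoint has dense range. Every finite rank operator is then a norm limit of
operators $T\Sigma^{1/2}C^{1/2}$ with $T$ of finite rank. So is the compact operator
$C^{1/2}$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{station}]
(a) The space $H$ consists of the functions
$h(t)=\int e^{it\omega}g(\omega)\mu(d\omega)$ on $[0,1]$, where $g\in L^2(\mu)$ and
$g(-\omega)=\overline{g(\omega)}$. Take $g$ of least norm, so that it depends linearly
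on $h$, and define $v$ by replacing $g$ with $g/(1+\omega^2)$. Then $v\in H$ and
$v-v''=h$. Under the two linear conditions $v'(0)=v'(1)=0$ we get $Jh=v\in H$. Since
$H$ is infinite dimensional, (ii) fails.

(b) The spectral measure of $e^{-t^2}$ is Gaussian. An element of
$\mathrm{Ker}\,\Gamma$ is therefore orthogonal to $m(t)\cos\omega t$ for all $\omega$,
hence to every $mc_k$. Multiplication by $m$ is an automorphism of $W$, so
$\mathbf{A2}$ holds. Every element of $H$ is the product of $m$ and an entire
function. Suppose that $h=mf$ and $Jh=mg$ with $f$ and $g$ entire. The equation
\[
\ell g-(\ell g)''=\ell f
\]
holds on an interval when $\ell$ is one of the affine pieces of $m$, and then
everywhere by analyticity. Two adjacent pieces with different slopes span the affine
functions. Taking $\ell=1$ and $\ell=t$ gives $g'=0$. Thus $Jh$ is a multiple of $m$.
It is also $C^1$, so $Jh=0$ and $h=0$.
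\end{proof}

All our evaluations of $r_n$ rest on the following pair of bounds.

\begin{proposition}\label{two}
Let $\alpha,\beta>0$.

(a) Let $A$ be a linear map on $\WW$ of rank at most $d$ such that, for all $\theta$,
$\|A\theta-\theta\|^2\le\alpha|\theta|^2$ and
$\|A\theta\|^2\le\beta\|\Sigma^{1/2}\theta\|^2$. Then $r_n\le\alpha+d\beta/n$.

(b) Suppose that $\|\theta\|^2\ge\alpha|\theta|^2$ and
$\|\theta\|^2\ge\beta\|\Sigma^{1/2}\theta\|^2$ on a subspace of dimension $d$. Then
$r_n\ge\frac14\min(\alpha,d\beta/n)$.
\end{proposition}

\begin{proof}
(a) We may write $A=T\Sigma^{1/2}$ with $T$ of rank at most $d$ and
$\|T\|_\infty^2\le\beta$. Then $\|T\|_{\HS}^2\le d\beta$.

(b) Suppose that the first term in (\ref{rn}) is at most $\alpha/4$. On the subspace we
have $\|\theta-T\Sigma^{1/2}\theta\|\le\|\theta\|/2$, so
$\|T\Sigma^{1/2}\theta\|\ge\|\theta\|/2$. If $P$ is the projector onto the subspace,
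$d/4\le\|T\Sigma^{1/2}P\|_{\HS}^2\le\|T\|_{\HS}^2/\beta$.
\end{proof}

\subsection{Outline of the proof of Theorem \ref{main}}

Put $\widehat F=F_n(\widehat w)$ and $B=I-n^{-1}\sum Z_i\otimes\widehat w_i$. Then
$\widehat\theta_n-\theta=-B\theta+n^{-1}\sum\varepsilon_i\widehat w_i$. The weights
depend only on the curves, so
\begin{equation}
\E\|\widehat\theta_n-\theta\|^2\le\E\|B\theta\|^2+\sigma^2\E\widehat F. \label{dec}
\end{equation}
Two things must be checked. The empirical ellipsoid must come within $n^{-1/2}$ of the
true $\theta$, so that $\widehat F$ controls $B\theta$. This follows from Lemma
\ref{sample}. It must also be not much larger than the true ellipsoid, so that
$\widehat F$ is of order $r_n$. This is the purpose of Lemmas \ref{ellipsoid} and
\ref{oracle}. The lower bound is proved last.

\subsection{Proof of Theorem \ref{main}}

\begin{lemma}\label{sample}
Let $g$ and $U$ be Hilbert valued functions of $X$ with $\E\|g\|^2\le\gamma^2$ and
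$\|U\|\le2M$. Put $\bar g=g\,\mathbf 1\{\|g\|\le\gamma\sqrt n\}$. Then
\[
\E\Big(\frac1n\sum_i\|\bar g_i\|^2\Big)^2\le2\gamma^4,\qquad
\E\Big\|\frac1n\sum_iU_i\otimes\bar g_i-\E(U\otimes g)\Big\|_{\HS}^4
\lesssim\frac{\gamma^4}{n^2}.
\]
\end{lemma}

\begin{proof}
We have $\E\|\bar g\|^4\le n\gamma^4$, which gives the first bound. Next
$\E\|g-\bar g\|\le\gamma/\sqrt n$, so truncation moves $\E(U\otimes g)$ by at most
$2M\gamma/\sqrt n$. Apply Fact 1 to $U_i\otimes\bar g_i-\E(U\otimes\bar g)$.
\end{proof}

\begin{lemma}\label{ellipsoid}
Let $A$ be a nonrandom Hilbert--Schmidt operator on $\WW$ and let
$b=\|(I-A)C^{1/2}\|_\infty$. Then
\[
\big(\E\|(I-A)C_n^{1/2}\|_\infty^4\big)^{1/2}\lesssim
b^2+\frac{\|A\|_{\HS}^2+\log n}{n}.
\]
\end{lemma}

\begin{proof}
The operator $C_n$ is the sum of the empirical covariances of $(X,0)$ and $(0,X')$. Let
$U$ be either vector, and let $S$ and $S_n$ be as in Fact 2. Then $S\le C$, so
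$\|(I-A)S^{1/2}\|_\infty\le b$. It is enough to bound $\|Y\|_2$, where
\[
Y=\|(I-A)S_n^{1/2}\|_\infty^2=\sup_{\|v\|\le1}\frac1n\sum_i\ip{(I-A)U_i}{v}^2 .
\]
By Fact 1, $\|Y\|_2\le\E Y+M^2(1+\|A\|_\infty)^2/n$. It remains to bound $\E Y$.

Let $P$ project onto the eigenvectors of $S$ with eigenvalue larger than $4b^2$. Such a
unit eigenvector $x$ satisfies $\|x-Ax\|\le1/2$, so $\|Ax\|\ge1/2$. Hence $P$ has rank
at most $4\|A\|_{\HS}^2$. Write $I-A=(I-P)+A_0$ with $A_0=P-A$. Then
\[
\|(I-P)S^{1/2}\|_\infty\le2b,\qquad\|A_0S^{1/2}\|_\infty\le3b,\qquad
\|A_0\|_{\HS}\le3\|A\|_{\HS}.
\]
By (\ref{rud}), $\E\|(I-P)S_n^{1/2}\|_\infty^2\lesssim b^2+\log n/n$. For
$Y_0=\|A_0S_n^{1/2}\|_\infty^2$, symmetrization with independent standard Gaussian
variables $G_i$ gives
\[
\E Y_0\le9b^2+\frac{\sqrt{2\pi}}{n}\,\E\sup_{\|v\|\le1}\sum_iG_i\ip{A_0U_i}{v}^2 .
\]
Given the $U_i$, the increment of this Gaussian process between $v$ and $\tilde v$ has
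variance
\[
\sum_i\ip{U_i}{A_0^*(v-\tilde v)}^2\ip{A_0U_i}{v+\tilde v}^2
\le4nM^2Y_0\|A_0^*(v-\tilde v)\|^2 .
\]
Compare it with $2M\sqrt{nY_0}\,\ip{G}{v}$, where $G$ is a centered Gaussian vector
with covariance $A_0A_0^*$. By Sudakov--Fernique the conditional mean of the supremum
is at most $2M\sqrt{nY_0}\,\|A_0\|_{\HS}$. Thus
\[
\E Y_0\le9b^2+2\sqrt{2\pi}\,M\|A_0\|_{\HS}\,(\E Y_0/n)^{1/2},
\]
and $\E Y_0\lesssim b^2+\|A\|_{\HS}^2/n$.
\end{proof}

\begin{lemma}\label{oracle}
We have $\|\widehat F\|_2\lesssim r_n(\Gamma)+\log n/n$.
\end{lemma}

\begin{proof}
Fix a Hilbert--Schmidt operator $T$ and put $A=T\Sigma^{1/2}$, so that
$\|A\|_{\HS}\le\sqrt2M\|T\|_{\HS}$. Let $(\mu_k,z_k)$ be the eigenelements of $\Sigma$
with $\mu_k>0$. The series
\[
g=\sum_k\mu_k^{-1/2}\ip{Z}{z_k}\,Tz_k
\]
converges in mean square, with $\E\|g\|^2\le\|T\|_{\HS}^2$ and $\E(Z\otimes g)=A$.
Truncate $g$ as in Lemma \ref{sample} with $\gamma=\|T\|_{\HS}$, and use the $\bar g_i$
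as weights in (\ref{crit}). Since $\|C_n\|_\infty\le M^2$,
\[
\widehat F\le2\|(I-A)C_n^{1/2}\|_\infty^2
+2M^2\Big\|A-\frac1n\sum_iZ_i\otimes\bar g_i\Big\|_{\HS}^2
+\frac1{n^2}\sum_i\|\bar g_i\|^2 .
\]
Apply Lemmas \ref{sample} and \ref{ellipsoid}, then take the infimum over $T$.
\end{proof}

\begin{proof}[Proof of (\ref{up})]
If $|\theta|\le R$, then $\phi=\E(\eta X)$ and $\psi=\E(\zeta X')$, where $\eta$ and
$\zeta$ are functions of $X$ with $\E\eta^2+\E\zeta^2\le R^2$. Truncate both at
$R\sqrt n$ and put
\[
\theta_n=\frac1n\sum_i(\bar\eta_iX_i,\bar\zeta_iX_i'),\qquad
N_n=\frac1n\sum_i(\bar\eta_i^2+\bar\zeta_i^2)+n\|\theta-\theta_n\|^2 .
\]
Lemma \ref{sample} gives $\|N_n\|_2\lesssim1$. The map
$V:t\mapsto n^{-1/2}\sum_i(t_iX_i,t_{n+i}X_i')$ on $\mathbb R^{2n}$ satisfies
$VV^*=C_n$. By (\ref{polar}), $\|BV\|_\infty^2\le\widehat F$, so
$\|B\theta_n\|^2\le\widehat FN_n$. Also
\[
\|B\|_\infty\le1+\frac1n\sum_i\|Z_i\|\|\widehat w_i\|\le1+M(2n\widehat F)^{1/2}.
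\]
Writing $B\theta=B\theta_n+B(\theta-\theta_n)$ we get
$\|B\theta\|^2\lesssim(\widehat F+1/n)N_n$. The Cauchy--Schwarz inequality, Lemma
\ref{oracle} and (\ref{dec}) give (\ref{up}).
\end{proof}

\begin{proof}[Proof of (\ref{low})]
For a positive operator $\Omega$ of finite rank and trace one, let
\[
G(T,\Omega)=\|(I-T\Sigma^{1/2})C^{1/2}\Omega^{1/2}\|_{\HS}^2+\frac1n\|T\|_{\HS}^2 .
\]
Then $r_n=\inf_T\sup_\Omega G$. The function $G$ is affine in $\Omega$. It is convex
and continuous in $T$, hence weakly lower semicontinuous. Outside the weakly compact
ball $\|T\|_{\HS}^2\le n\|C\|_\infty$ it exceeds $G(0,\Omega)$. Fact 3 therefore gives
$r_n=\sup_\Omega\inf_TG$.

Fix $\Omega=\sum_{k\le d}\omega_k\,x_k\otimes x_k$ with orthonormal $x_k$, and define
$V:\mathbb R^d\to\WW$ by $V\xi=C^{1/2}\sum_k\sqrt{\omega_k}\,\xi_kx_k$. Put
$Q=(I+nV^*\Sigma V)^{-1}$ and $T=nVQV^*\Sigma^{1/2}$. Then $V-T\Sigma^{1/2}V=VQ$, and
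\[
G(T,\Omega)=\mathrm{tr}\,\big(VQ(I+nV^*\Sigma V)QV^*\big)=\mathrm{tr}\,(VQV^*).
\]
Draw $\xi$ as in Fact 4 and let $\theta=RV\xi$, so that $|\theta|\le R$. The Fisher
information of the sample about $\xi$ is $nR^2\sigma^{-2}V^*\Sigma V$. Applying Fact 4
to each coordinate of $\theta$ in an orthonormal basis and summing, we obtain
\[
\mathcal M_n\ge\mathrm{tr}\Big(V\Big(\frac{\pi^2}{R^2}I
+\frac n{\sigma^2}V^*\Sigma V\Big)^{-1}V^*\Big)
\ge\min\Big(\frac{R^2}{\pi^2},\sigma^2\Big)\mathrm{tr}\,(VQV^*).
\]
Take the supremum over $\Omega$.
\end{proof}

\subsection{Proof of Theorem \ref{generic}}

\begin{lemma}\label{limit}
For every basis $e$ and every $K\ge1$,
\[
r_n(\Gamma_e)\ge\frac1{40}\min\Big(\lambda_{2K},\frac{K^9}{n\lambda_{2K}}\Big).
\]
\end{lemma}

\begin{proof}
Put $\lambda=\lambda_{2K}$ and $\tau=\tau_{K+1}\le\min(1/2,K^{-2})$. The functions $h$
in the span of $e_1,\dots,e_{2K}$ that are orthogonal to $c_1,\dots,c_K$ form a space of
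dimension at least $K$. On this space
\[
\|h\|_H^2\le\|h\|_W^2/\lambda,\qquad\|Jh\|_W\le\tau\|h\|_W,\qquad
\|h'\|_L^2\ge\|h\|_W^2/2 .
\]
Let $\Pi$ project onto the $e_k$ with $\lambda_k\ge\lambda\tau^2$, and let
$\theta=(\Pi Jh-h,h')$. Since $\|\Pi Jh\|_H^2\le\|h\|_W^2/\lambda$, we have
$|\theta|^2\le5\|h\|_W^2/\lambda$. In (\ref{rho}) we find $\rho=-(I-\Pi)Jh$, so
$\|\Sigma^{1/2}\theta\|^2\le\lambda\tau^4\|h\|_W^2$. Proposition \ref{two}(b) applies
with $\alpha=\lambda/10$ and $\beta=1/(2\lambda\tau^4)$.
\end{proof}

Call a basis \emph{finitary} if $e_k=c_k$ for all $k$ larger than some $k_0$. Finitary
bases are dense. Indeed, given the first vectors of any basis, project them onto the
span of $c_1,\dots,c_{k_0}$ with $k_0$ large, orthonormalize, and complete within that
span. The next lemma perturbs a finitary basis so that $J$ sends a copy of the first $K$
coordinates of $h$ to directions of very small variance.

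\begin{lemma}\label{rotate}
Let $e$ be finitary. For $K\ge k_0$ and $N\ge2K$ there is a basis $e^{K,N}$ such that,
for all $n$,
\[
r_n(\Gamma_{e^{K,N}})\lesssim\lambda_K+K^4\lambda_N+\frac{K^5}{n\lambda_{2N}}
\]
with an absolute constant. Moreover $e^{K,N}\to e$ as $K\to\infty$, uniformly in $N$.
\end{lemma}

\begin{proof}
Put $\delta=\tau_K/4\asymp K^{-2}$. For $k\le K$ we have $\tau_{K+k}\le\tau_k/2$. So
there is $\omega_k\in(0,\pi/4]$ with
\[
(\tau_k-\tau_{K+k})\sin\omega_k\cos\omega_k=\delta,\qquad
\sin2\omega_k\le\tau_K/\tau_k .
\]
Let $p_k=c_k\cos\omega_k-c_{K+k}\sin\omega_k$ and
$q_k=c_k\sin\omega_k+c_{K+k}\cos\omega_k$. Then
\[
Jq_k=\delta p_k+\gamma_kq_k,\qquad0\le\gamma_k\le1 .
\]
Let $O$ be the orthogonal operator that sends $c_k$, $c_{K+k}$, $c_{N+k}$ to $p_k$,
$c_{N+k}$, $q_k$ respectively for $k\le K$, and fixes the other cosines. Put
$e^{K,N}_j=Oe_j$. For fixed $k$, $\omega_k\to0$ as $K\to\infty$, which gives the
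convergence.

For the new covariance operator, the first $K$ eigenvectors span the same space as
$p_1,\dots,p_K$. Let $\Pi$ project onto it. The vector $q_k$ is an eigenvector with
eigenvalue $\lambda_{N+k}$. With $\rho=\phi+D^*\psi$, define
\[
\tilde h=-\frac1\delta\sum_{k\le K}\ip{\rho}{q_k}p_k,\qquad
\tilde\phi=\Pi(\rho-\tilde h+J\tilde h),\qquad A\theta=(\tilde\phi,\tilde h').
\]
The rank of $A$ is at most $2K$, and
$\|A\theta\|^2\lesssim\delta^{-2}\lambda_{2N}^{-1}\|\Gamma^{1/2}\rho\|^2$.

If $|\theta|\le1$, write $\psi=h'$ with $\|h\|_H\le1$. Then
\[
\ip{\rho}{q_k}=-\delta\ip{h}{p_k}+\ip{\phi}{q_k}+(1-\gamma_k)\ip{h}{q_k},
\]
so $\|\tilde h-h\|\le\lambda_K^{1/2}+2\lambda_N^{1/2}/\delta$. Finally
$\tilde\phi-\phi=\Pi(I-J)(h-\tilde h)-(I-\Pi)\phi$ has norm at most
$\|\tilde h-h\|+\lambda_K^{1/2}$. Proposition \ref{two}(a) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
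The map $e\mapsto\Gamma_e$ is continuous in operator norm, and so is the square root of
a positive operator. Hence $e\mapsto r_n(\Gamma_e)$ is an infimum of continuous
functions, and it is upper semicontinuous.

(a) For each $m$, the set of bases with $r_n(\Gamma_e)<1/m$ for some $n$ is open. It is
dense by Lemma \ref{rotate}: choose $K$, then $N$, then $n$ large. On the intersection
of these sets the nonincreasing sequence $r_n$ tends to zero, and Proposition
\ref{ident} applies.

(b) Take $K=\lceil n^{1/(2a+9)}\rceil$. Lemma \ref{limit} gives
$r_n(\Gamma_e)\gtrsim n^{-a/(2a+9)}$ for all $e$. With $N=2\lceil K^{1+4/a}\rceil$ we
have $\lambda_N\asymp\lambda_{2N}\asymp K^{-a-4}$, and the three terms in Lemma
\ref{rotate} are of order $K^{-a}$. So, for a constant $\kappa_0$ that does not depend
on the finitary basis,
\[
r_n(\Gamma_{e^{K,N}})<\kappa_0\,n^{-a/(2a+9)}\qquad\text{as soon as }K\ge k_0 .
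\]
Starting from the cosine basis gives the order of the infimum. For each $m$, the bases
with $r_n(\Gamma_e)<\kappa_0n^{-a/(2a+9)}$ for some $n\ge m$ form a dense open set.
Intersect over $m$.
\end{proof}

\subsection{Proof of Theorem \ref{spline}}

Put $s=a/2$. In this subsection the norm of a function is taken in $L$ unless stated
otherwise. Let $P_j$ project onto the functions that are constant on each interval of
$\mathcal D_j$, let $Q_j=P_{j+1}-P_j$, and let
\[
[g]_{\pm s}^2=\|P_0g\|^2+\sum_{j\ge0}4^{\pm js}\|Q_jg\|^2 .
\]
Put $\Phi(t)=\int_t^1\phi$ and $f=\Phi+\phi'+\psi$. An integration by parts gives
$\ip{\theta}{Z}=X(0)\int\phi+\ip{f}{X'}_L$. Therefore
\[
\|\Sigma^{1/2}\theta\|^2=\Big(\int\phi\Big)^2+[f]_{-s}^2,\qquad
|\theta|^2=\phi(0)^2+[\phi']_s^2+[\psi]_s^2 .
\]

Let $A_jg$ be the step function equal on each $\Delta\in\mathcal D_j$ to the mean of $g$
with weight $\Lambda_\Delta$. Then $\|A_j\|_\infty\le\sqrt2$ and $A_jP_j=P_j$. Let
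\[
B_jg=-2^{3j/2+2}\sum_{\Delta\in\mathcal D_j}\ip{g}{\chi_\Delta}_L\mathbf 1_\Delta .
\]
For $g\in W$ we have $\ip{g}{\chi_\Delta}_L=-\ip{g'}{\Lambda_\Delta}_L$, and
$\int\Lambda_\Delta=2^{-3j/2-2}$. Thus
\begin{equation}
\|B_jg\|=2^{j+2}\|Q_jg\|\quad(g\in L),\qquad B_jg=A_jg'\quad(g\in W). \label{B}
\end{equation}
The weights are symmetric, so $A_j-P_j$ annihilates the piecewise affine interpolant of
$g$ at the points $k2^{-j}$. The derivative of this interpolant is $P_jg'$. By
Poincar\'e's inequality on each interval,
\begin{equation}
\|(A_j-P_j)g\|\lesssim2^{-j}\|(I-P_j)g'\|\qquad(g\in W). \label{A}
\end{equation}

\textbf{Upper bound.} By (\ref{B}), $B_jf=-A_j\phi+B_j(\phi'+\psi)$. When
$|\theta|\le1$, (\ref{B}) and (\ref{A}) give
\begin{equation}
\|B_jf+P_j\phi\|\lesssim2^{j(1-s)}\epsilon_j,\qquad
\epsilon_j=2^{js}\|Q_j(\phi'+\psi)\|+4^{-j}, \label{key}
\end{equation}
and $\sum_j\epsilon_j^2\lesssim1$. Let $m\ge1$, and let $\mathcal J$ be a set of $\ell$
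integers larger than $m$, with maximum $\bar\jmath$. Define
\[
\tilde u=-\frac1\ell\sum_{j\in\mathcal J}B_mB_jf .
\]
Let $\tilde\phi$ be the primitive of $\tilde u$ with $\int\tilde\phi=\int\phi$, let
$\tilde\Phi(t)=\int_t^1\tilde\phi$, and let $\tilde\psi=P_m(f-\tilde\Phi-\tilde u)$. The
linear map $A\theta=(\tilde\phi,\tilde\psi)$ has rank at most $2^{m+1}+1$. By (\ref{B}),
$\|A\theta\|\lesssim2^{m+\bar\jmath(1+s)}\|\Sigma^{1/2}\theta\|$.

For $j>m$ we have $B_mP_j\phi=B_m\phi=A_m\phi'$. If $|\theta|\le1$, then
$\|A_m\phi'-\phi'\|\le3\|(I-P_m)\phi'\|\lesssim2^{-ms}$. So (\ref{key}) and the
Cauchy--Schwarz inequality give
\[
\|\tilde u-\phi'\|\lesssim2^{-ms}
+\frac{2^m}{\ell}\Big(\sum_{j\in\mathcal J}4^{j(1-s)}\Big)^{1/2}.
\]
The same bound holds for $\|\tilde\phi-\phi\|_W$ by Poincar\'e's inequality. It holds
for $\|\tilde\psi-\psi\|$ because
$\tilde\psi-\psi=P_m(\Phi-\tilde\Phi+\phi'-\tilde u)-(I-P_m)\psi$. By Proposition
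\ref{two}(a),
\begin{equation}
r_n\lesssim4^{-ms}+\frac{4^m}{\ell^2}\sum_{j\in\mathcal J}4^{j(1-s)}
+\frac{8^m4^{\bar\jmath(1+s)}}{n}. \label{supper}
\end{equation}

\textbf{Lower bound.} Let $m,j\ge1$. Take $\phi$ in the span of the $\Lambda_\Delta$,
$\Delta\in\mathcal D_m$, with $\int\phi=0$, and take $\psi=-\phi'-P_j\Phi$. These couples
form a space of dimension $2^m-1$. On it $\phi(0)=0$, $f=(I-P_j)\Phi$,
$[\phi']_s=2^{ms}\|\phi'\|$ and $\|\phi\|\le2^{-m}\|\phi'\|$. Moreover
$\|P_0\Phi\|\le\|\phi\|$, and $\|Q_i\Phi\|\le2^{-i}\|\phi\|$ by (\ref{B}). Hence
\[
|\theta|^2\lesssim\Big(4^{ms}+4^{-m}\sum_{i=0}^j4^{i(s-1)}\Big)\|\phi'\|^2,\qquad
\|\Sigma^{1/2}\theta\|^2\lesssim4^{-m-j(1+s)}\|\phi'\|^2 .
\]
Since $\|\theta\|\ge\|\phi'\|$, Proposition \ref{two}(b) gives
\begin{equation}
r_n\gtrsim\min\Big\{\Big(4^{ms}+4^{-m}\sum_{i=0}^j4^{i(s-1)}\Big)^{-1},\
\frac{8^m4^{j(1+s)}}{n}\Big\}. \label{slower}
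\end{equation}

\textbf{Choice of the levels.} If $s<1$, take $m=1$ and let $j\to\infty$ in
(\ref{slower}). Then $r_n$ is bounded below and the model is not identifiable.

If $s=1$, use (\ref{supper}) with $\ell=\lfloor(\log_2n)/16\rfloor$ and
$\mathcal J=\{\ell+1,\dots,2\ell\}$, and use (\ref{slower}) with
$j=\lceil\log_2n\rceil$. With $16^m\asymp\log n$, both bounds are of order
$(\log n)^{-1/2}$.

If $s>1$, take $j=\lceil m(s+1)/(s-1)\rceil$ and $\mathcal J=\{j\}$. Note that
$\nu=2s+3+2(s+1)^2/(s-1)$. The two bounds become
\[
2^{-ma}\min(1,2^{m\nu}/n)\lesssim r_n\lesssim2^{-ma}(1+2^{m\nu}/n),
\]
and we choose $2^m\asymp n^{1/\nu}$. Proposition \ref{ident} and Theorem \ref{main} give
the remaining statements.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{ibm}}

Here $v_k(t)=\sqrt2\sin((k-\frac12)\pi t)$. The $u_k$ are the eigenfunctions of the
selfadjoint operator $d^4/dt^4$ with boundary conditions $u(0)=u'(0)=u''(1)=u'''(1)=0$,
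and its eigenvalues $\omega_k^4$ satisfy $\omega_k=\pi k+O(1)$ (see Gao, Hannig, Torcaso
(2003)). The coefficients $\ip{\phi}{u_k}_L$ decay faster than any power of $k$ exactly
when $\phi$ is in the domain of every power of this operator. This means that $\phi$ is
$C^\infty$ and, with congruences modulo $4$,
\begin{equation}
\phi^{(m)}(0)=0\ \text{ for }m\equiv0,1,\qquad
\phi^{(m)}(1)=0\ \text{ for }m\equiv2,3. \label{jets}
\end{equation}
Since $X(0)=0$, the regression function in (\ref{modelL}) is $\int(\Phi+\psi)X'$. It
vanishes if and only if
\begin{equation}
\psi'=\phi,\qquad\psi(1)=0. \label{null}
\end{equation}

Let $\mathcal T$ be the triangle with vertices $0$, $1$ and $z_0=(1+i)/2$. Let $w$ map it
conformally onto the upper half plane, sending these vertices to $0$, $1$ and $\infty$.
The angles are $\pi/4$, $\pi/4$ and $\pi/2$, so by Schwarz reflection $w$ extends to an
elliptic function. Its poles are the points of $z_0+\mathbb Z+i\mathbb Z$, and they are
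double. All zeros of $w$ and of $1-w$ have order four. Moreover $w(iz)=w(z)$ and
$w(1+iz)=w(1+z)$. Let $\mathcal S$ be the strip $|\mathrm{Im}\,z|<1/2$.

\textbf{The case $q>e^{-\pi/2}$.} On $\mathcal S$ the function $w^3(1-w)^2$ is
holomorphic, and the orders of its zeros are multiples of four. Let $\psi$ be its
holomorphic fourth root that is positive on $(0,1)$, and let $\phi=\psi'$. Near $0$,
$\psi$ is $z^3$ times a power series in $z^4$. Near $1$ it is $(z-1)^2$ times a power
series in $(z-1)^4$. So (\ref{jets}) and (\ref{null}) hold.

Fix $0<b<1/2$. The function $\psi$ is odd about $0$ and even about $1$. It therefore has
period $4$, and its Fourier series is its expansion on the $v_k$. Analyticity in
$\mathcal S$ gives $\ip{\psi}{v_k}_L=O(e^{-\pi bk})$. By (\ref{jets}) and Cauchy's
estimates, for every integer $p\ge0$,
\[
|\ip{\phi}{u_k}_L|=\omega_k^{-4p}|\ip{\phi^{(4p)}}{u_k}_L|
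\le\kappa_b\,(4p)!\,(b\omega_k)^{-4p}.
\]
With $p=\lfloor b\omega_k/4\rfloor$, Stirling's formula bounds this by
$O(\sqrt k\,e^{-\pi bk})$. Choosing $b$ with $e^{-\pi b}<q$, we obtain a nonzero couple of
the class whose regression function vanishes.

\textbf{The case $q\le e^{-\pi/2}$.} Let a couple of the class satisfy (\ref{null}). The
series $\sum\ip{\psi}{v_k}_Lv_k$ extends $\psi$ holomorphically to $\mathcal S$, with
\begin{equation}
|\psi(z)|=O\big((1/2-|\mathrm{Im}\,z|)^{-1}\big). \label{growth}
\end{equation}
The extension is odd about $0$ and even about $1$. Combine this with (\ref{jets}) and
(\ref{null}): the Taylor series of $\psi$ contains only orders $m\equiv3$ at $0$, and only
orders $m\equiv2$ at $1$. So $\psi^4$ is a real power series in $z^4$ near $0$ and in
$(z-1)^4$ near $1$. It is then real on the two oblique sides of $\mathcal T$ near these
points, and by analyticity on the whole boundary of $\mathcal T$ minus $z_0$.

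By reflection, $F=\psi^4\circ w^{-1}$ extends from the upper half plane to an entire
function. In $\mathcal T$ we have $1/2-\mathrm{Im}\,z\ge|z-z_0|/\sqrt2$, and
$|w(z)|\asymp|z-z_0|^{-2}$ near $z_0$. So (\ref{growth}) gives $F(w)=O(|w|^2)$ at
infinity, and $F$ is a polynomial of degree at most two. At the origin
$\psi^4=O(|z|^{12})$, that is $F(w)=O(|w|^3)$. Hence $F=0$, and
$\psi=\phi=0$.\ \rule{0.5em}{0.5em}

\end{document}
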